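# Minimax Regret for Partially Observable Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic shortest path (SSP) problems in which the agent sees only noisy observations of its state and knows neither the dynamics nor the sensor. With full observability, the regret over $K$ episodes is governed by the expected cost $B_\star$ of the optimal policy, and the duration of an episode enters only through logarithms. We determine what replaces this rate under the standard one-step revealing condition. Let $N_\star$ bound the expected number of steps that the optimal policy spends in states it cannot observe directly. Up to factors polynomial in the model size and the revealing constant, the minimax regret is
$$\widetilde\Theta\big(B_\star\sqrt{(1+N_\star)K}+B_\star N_\star\big).$$
The lower bound needs only $O(\log N_\star)$ states and holds for any fixed positive sensor error rate. We also show that this rate cannot be attained without knowing $N_\star$, and we give the optimal trade-off. As a by-product, we show that the minimax regret of time-homogeneous revealing POMDPs with horizon $H$ scales as $\sqrt{HK}$.

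## 1 Introduction

In the SSP model an agent pays a cost at every step until it arrives at a goal. The standard example is navigation, where the agent often does not know its exact position. We consider the online problem with such partial observability. The transition and observation kernels are unknown, some policies never reach the goal, and nothing resets the agent before it gets there.

The fully observable problem is well understood. After the first bounds of Tarbouriech et al. (2020) and Rosenberg et al. (2020), Cohen et al. (2021) showed that the minimax regret is $\widetilde\Theta(B_\star\sqrt{|S||A|K})$ for $B_\star\ge1$ and large $K$. Tarbouriech et al. (2021) obtained this rate with only logarithmic dependence on the optimal hitting time $T_\star$, even in the additive term. For partially observable SSP, to our knowledge, no regret bound was known. It was also open whether long episodes remain harmless.

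We answer both questions for revealing models, the standard class in which finite-horizon partially observable MDPs (POMDPs) can be learned from polynomially many samples. Time spent in directly observed states remains almost free. Time spent elsewhere enters both the leading term and the additive term, and we prove matching bounds for both.

Our starting point is the key idea of Cohen et al. (2021). They cut each episode into intervals, restart a finite-horizon learner in every interval, and charge a terminal cost of order $B_\star$ for missing the goal. That charge pays for the next interval. A second-moment argument then makes the regret scale with cost rather than time.

Partial observability obstructs both steps. A new interval starts in an unknown state, about which different candidate models hold incompatible beliefs. We therefore discard the belief and plan against the worst starting state, which the terminal cost can pay for. In addition, existing POMDP bounds lose powers of the horizon. We prove a second-moment bound for values decoded from observations, which grows only with the number of unobserved steps. A small toll on those steps keeps their number under control.

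### 1.1 Additional related work

**Planning.** Patek (2001) and Chatterjee et al. (2016) study partially observable SSP when the model is known.

**Learning POMDPs.** The revealing condition is due to Jin et al. (2020). Liu et al. (2022) introduced optimistic maximum likelihood estimation (OMLE), which we use within intervals. The sample complexity of Chen et al. (2023a) is proportional to $H^2$ times a log-covering number, and so is quadratic in $H$ even for time-homogeneous models. The lower bound of Chen et al. (2023b) is linear in $H$, but it uses time-dependent kernels, for which MDPs already have this factor. The reset-free bounds of Azizzadenesheli et al. (2016) and Xiong et al. (2022) rely on mixing assumptions that we do not make.

**Horizon-free regret.** Jiang and Agarwal (2018) asked whether a long horizon makes learning harder when the total reward is bounded. For time-homogeneous tabular MDPs it does not (Zhang et al., 2021a; Zhou et al., 2026). We show that for revealing POMDPs it does.

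**Techniques.** Bounding the number of intervals through the regret is an idea of Chen et al. (2022). Our decoded values are value link functions in the sense of Uehara et al. (2022), and we telescope their squares as Zhang et al. (2021a) do in MDPs. The toll is a selective form of the cost perturbation used by Tarbouriech et al. (2020). Lemma D.1 is a variant of the convex potential lemma of Zhang et al. (2021b), proved with the shrinking argument of Blum and Kalai (1999). Our hard instances are combination locks (Krishnamurthy et al., 2016). Related costs of adaptation appear in Lattimore (2015) and Dann et al. (2023).

## 2 Preliminaries and main results

An instance has finite sets of states $S$, actions $A$ and observations $Y$, an initial state $s_{\rm init}\in S$, and a goal $g\notin S$. In state $s$ the agent observes $y\sim Z(\cdot\mid s)$, picks an action $a$, pays $c(y,a)\in[0,1]$, and moves to $s'\sim P(\cdot\mid s,a)$ in $S\cup\{g\}$. It is told when it reaches $g$. As usual for POMDPs, $c$ is known and the *model* $(P,Z)$ is not.

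**Visible and aliased states.** There are known partitions $S=S_{\rm vis}\cup S_{\rm al}$ and $Y=S_{\rm vis}\cup Y_{\rm al}$, with $s_{\rm init}\in S_{\rm vis}$. A *visible* state emits its own name. An *aliased* state emits symbols from $Y_{\rm al}$. This loses no generality, since one can declare all states aliased and prepend a visible initial state of zero cost.

**Definition 1.** A model is *$\kappa$-revealing* if there are vectors $D_y\in\mathbb R^S$, $y\in Y$, called a *decoder*, such that:

1. $\sum_y Z(y\mid s)D_y$ is the indicator vector $\mathbf 1_s$, for every $s\in S$.
2. The entries of $D_y$ sum to one, and $\|D_y\|_1\le\kappa$.
3. $D_y$ is supported on $S_{\rm al}$ whenever $y\in Y_{\rm al}$.

Note that $\kappa\ge1$, and $D_s=\mathbf 1_s$ for visible $s$. The usual condition, that the $|S|$-th singular value of $Z$ is at least $\alpha$, gives $\kappa\le1+2\sqrt{|S|}/\alpha$. To see this, take the columns of the pseudoinverse of the aliased block of $Z$, and adjust one fixed aliased coordinate so that each column sums to one.

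**Belief policies.** A belief $b$ is the distribution of the current state before its observation is seen. A belief policy picks its action as a function of $b$ and the observation. It updates $b$ by Bayes' rule, conditioning on not having reached the goal. Let $J^\pi(b)$, $N^\pi(b)$ and $T^\pi(b)$ be its expected cost, number of aliased steps and total number of steps, starting from $b$.

**Learning formulation.** The comparator $\pi^\star$ is any belief policy, for example an optimal one, such that for all $b$,
$$J^{\pi^\star}(b)\le B_\star,\qquad N^{\pi^\star}(b)\le N_\star,\qquad T^{\pi^\star}(b)\le T_\star .$$
We assume $B_\star\ge1$. One may always take $N_\star=T_\star$. Write $J^\star=J^{\pi^\star}(\mathbf 1_{s_{\rm init}})$. The regret $R_K$ is the agent's total cost over $K$ episodes minus $KJ^\star$, and is infinite if some episode never ends.

### 2.1 Summary of our results

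The model size enters our bounds through
$$d=\kappa^4(\kappa+|Y|^2)\,|S|^3|A||Y|^2\,(|S||A|+|Y|).$$
The algorithm receives $\kappa,B_\star,T_\star,K$, a confidence level $\delta\in(0,1)$ and a parameter $W\ge1$. Let $\iota=\log(3\kappa|S||A||Y|KWT_\star/\delta)$.

**Theorem 2.1.** *On any $\kappa$-revealing instance with $N_\star\le W$, Algorithm 1 run with Algorithm 2 guarantees, with probability at least $1-\delta$,*
$$R_K\le \frac{B_\star N_\star K}{W}+O\big(B_\star\sqrt{dK}\,\iota^2+B_\star dW\iota^4\big).$$
*In particular, $W=\max\{1,N_\star,\sqrt{N_\star K/d}\}$ gives*
$$R_K=\widetilde O\big(B_\star\sqrt{d(1+N_\star)K}+B_\star d(1+N_\star)\big).$$

For the lower bounds, fix $\eta\in(0,\frac12]$ and $N_\star\ge64$, and set
$$H_0=\lceil2\log_2N_\star\rceil,\qquad n=\frac{N_\star}{2H_0}\ge2 .$$
Call an instance *small* if it is $3$-revealing, $|S|=|Y|=2H_0+1$, $|A|=\lceil2/\eta\rceil$, and each observation names the true state with probability at least $1-\eta$.

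**Theorem 2.2.** *Let $B_\star\ge1$, $T_\star\ge B_\star+2N_\star$ and $K\ge1$. For every learner there is a small instance, whose optimal policy satisfies the bounds $B_\star,N_\star,T_\star$, on which*
$$\mathbb E[R_K]\ge\frac{B_\star}{288}\max\{\sqrt{\eta nK},\ \eta n\}.$$

For fixed $\eta$, small instances have $d=\operatorname{polylog}(N_\star)$. On them the two theorems match up to logarithmic factors, for every $K$. For bounded $N_\star$, the $B_\star\sqrt K$ term is already necessary with full observability (Rosenberg et al., 2020).

**Remark 1.** Take $K=1$ and unit costs. The goal can then be reached in $\widetilde O(dT_\star^2)$ steps. Theorem 2.2 with $B_\star=N_\star=T_\star/3$ shows that the square is necessary.

The next result shows that the trade-off in $W$ is also unavoidable.

**Theorem 2.3.** *Let $B_\star=1$, $T_\star=2N_\star+1$ and $\eta n/96\le R_0\le\sqrt{\eta nK/3072}$. There is a small instance $\mathcal M_0$, whose optimal policy has cost at most $1$ and takes at most $H_0+1$ steps from every belief, with the following property. Any learner with $\mathbb E[R_K]\le R_0$ on $\mathcal M_0$ has*
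$$\mathbb E[R_K]\ge\frac{\eta nK}{3072\,R_0}$$
*on some small instance whose optimal policy satisfies the bounds $B_\star,N_\star,T_\star$.*

For example, regret $\widetilde O(\sqrt K)$ on $\mathcal M_0$ forces regret $\widetilde\Omega(N_\star\sqrt K)$ elsewhere, when the parameters are in this range. Theorem 2.1 attains the trade-off up to logarithms for $\max\{N_\star,\sqrt K\}\le W\le\sqrt{N_\star K}$.

Finally, consider horizon-$H$ POMDPs whose kernels do not depend on time. Rewards are known nonnegative functions of the observation and the action, and they total at most one per episode.

**Theorem 2.4.** *If such a POMDP is $\kappa$-revealing, then regret $\widetilde O(\sqrt{dHK})$ is achievable with high probability. For $K\ge H\ge64$, every learner has expected regret $\Omega(\sqrt{HK/\log H})$ on some $3$-revealing instance with four actions and $O(\log H)$ states and observations.*

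**Remark 2.** We settle the dependence on $B_\star,N_\star,T_\star,H$ and $K$, but not on the model size. The polynomial $d$ is larger than those of Cohen et al. (2021) and Chen et al. (2023a). Like OMLE in general, our algorithm is not computationally efficient.

## 3 A reduction from partially observable SSP to finite-horizon

The reduction splits time into *intervals*. Each interval is played by a deterministic policy that sees only the observations of that interval. It ends at the goal or by a fixed rule applied to its observations and actions, after at most $H$ steps.

Let $G_m\le\bar G$ be the number of aliased steps in interval $m$. The interval is *fresh* if it opens an episode and *continuing* otherwise. Its *loss* $f_m\in[0,\bar f]$ is a known function of its type, its observations and actions, and whether it reached the goal.

For a model $\theta$ and an interval policy $\pi$, define the *planned value*
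$$V_m(\theta,\pi)=\begin{cases}\mathbb E^\pi_\theta[f_m\mid\text{start at }s_{\rm init}],& m\text{ fresh},\\ \kappa\max_{s\in S}\mathbb E^\pi_\theta[f_m\mid\text{start at }s],& m\text{ continuing}.\end{cases}$$

**Definition 2.** Let $\Theta$ be a finite set of $\kappa$-revealing models and let $\bar M$ be a positive integer. An algorithm for choosing interval policies is *$\Gamma$-admissible*, where $\Gamma\ge1$, if the following holds whenever the environment is some $\theta^\circ\in\Theta$. With probability at least $1-\delta/2$, for all $M\le\bar M$,
$$\sum_{m=1}^M(f_m-V^\circ_m)\le\bar f\sqrt{\Gamma\Big(M+\sum_{m=1}^MG_m+\Gamma\bar G\Big)},\qquad V_m^\circ=\min_\pi V_m(\theta^\circ,\pi).\tag{1}$$

The reduction uses the parameters
$$j=\lceil\log_2(16\kappa|S|K)\rceil,\qquad H=\lceil3jT_\star\rceil,\qquad \epsilon=B_\star/W,\qquad\Lambda=16jB_\star .$$
The *tolled cost* of a step is $c(y,a)+\epsilon\,\mathbb I\{y\in Y_{\rm al}\}$, which is at most $2B_\star$.

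Let $\bar M=\lceil e^{c_0\iota}\rceil$ for a sufficiently large universal constant $c_0$, and let $\bar T=\bar MH$. View a model as a vector of probabilities, and partition the unit cube containing these vectors into a grid of side $\delta/(\bar T^2(|S|+|Y|))$. Form $\Theta$ by choosing one $\kappa$-revealing model from every cell that contains one. Then
$$\log|\Theta|=O\big(c_0|S|(|S||A|+|Y|)\iota\big).\tag{2}$$

> **Algorithm 1: Reduction to finite-horizon intervals**
>
> Repeat until $K$ episodes are complete:
> 1. Open a new interval and obtain its policy from the interval algorithm.
> 2. Follow this policy until the goal is reached, or $H$ steps have passed, or the tolled cost of the interval is at least $6jB_\star$.
> 3. Say that the interval *fails* if it did not reach the goal.
> 4. Assign it the loss $\Lambda\,\mathbb I\{\text{fails}\}$. If it is fresh, add its tolled cost to the loss.

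The tolled cost of an interval is at most $6jB_\star+2B_\star\le\Lambda/2$. We may therefore take $\bar f=3\Lambda/2$ and $\bar G=\Lambda/(2\epsilon)=8jW$.

A continuing interval is charged only for failing, because the preceding terminal cost has already paid for its running cost. Its optimal expected loss is thus tiny, which makes the factor $\kappa$ and the maximum over states harmless.

## 4 Regret analysis

We now derive Theorem 2.1 from admissibility. The two lemmas are proved in Appendix A.

Let $\theta^\circ\in\Theta$ lie in the same cell as the true model. Couple the two models step by step. For any agent and starting state, the laws of the first $t$ steps satisfy
$$\mathrm{TV}\le t\delta/\bar T^2 .\tag{3}$$
We will show that under $\theta^\circ$, with probability at least $1-\delta/2$, all episodes end within $\bar T$ steps at the claimed total cost. By (3), this event has probability at least $1-\delta$ under the true model. So we assume from now on that the environment is $\theta^\circ$, while $J^\star$ still refers to the true model.

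The first lemma says that the stopping rule costs the comparator almost nothing.

**Lemma 4.1.** *For every $m$, $\;V_m^\circ\le(J^\star+\epsilon N_\star)\,\mathbb I\{m\text{ is fresh}\}+\Lambda/(4K)$.*

The second relates the cost in the SSP to the interval losses.

**Lemma 4.2.** *Suppose the first $M$ intervals lie within the first $K$ episodes. Let $C$, $G$ and $F$ be their total cost, number of aliased steps and number of failures. Then $M\le K+F$ and*
$$C+\epsilon G+\frac{\Lambda F}{4}\le K(J^\star+\epsilon N_\star)+\frac\Lambda4+\sum_{m=1}^M(f_m-V_m^\circ).$$

The terms $\epsilon G$ and $\Lambda F/4$ on the left absorb the random quantities in (1).

*Proof of Theorem 2.1.* By Theorem 5.1 below and (2), Algorithm 2 is $\Gamma$-admissible with $\Gamma=O(c_0^2d\iota^2)$. Suppose (1) holds, and take any $M\le\bar M$ as in Lemma 4.2. By $M\le K+F$ and the AM–GM inequality, the right side of (1) is at most
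$$\bar f\sqrt{\Gamma K}+\bar f\,\Gamma\sqrt{\bar G}+\Big(\frac{\Lambda F}8+\frac{2\bar f^2\Gamma}{\Lambda}\Big)+\Big(\epsilon G+\frac{\bar f^2\Gamma}{4\epsilon}\Big).$$
Since $\Lambda/\epsilon=16jW$, Lemma 4.2 gives
$$C+\frac{\Lambda F}8\le K(J^\star+\epsilon N_\star)+O\big(\Lambda\sqrt{\Gamma K}+\Lambda jW\Gamma\big).\tag{4}$$

We have $C\ge0$ and $J^\star+\epsilon N_\star\le2B_\star\le\Lambda$. Hence (4) implies
$$M\le K+F=O(K+c_0^2\,dW\iota^3).$$
This is smaller than $\bar M$ when $c_0$ is large enough. So the first $\bar M$ intervals cannot all lie within the first $K$ episodes, and these episodes end within $\bar T$ steps. Applying (4) to all their intervals proves the theorem. ∎

## 5 OMLE: an admissible algorithm for intervals

Number the steps $t=1,2,\dots$ across episodes. The *feedback* of a step consists of its observation and a bit indicating whether the step reached the goal. Let $\mathcal L_t(\theta)$ be the probability under $\theta$ of the feedback of steps $1,\dots,t-1$, when the recorded actions are applied. This likelihood uses whole episodes and ignores interval boundaries. Set $\bar T=\bar MH$ and $\beta=\log(16\bar T|\Theta|/\delta)$.

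> **Algorithm 2: OMLE on intervals**
>
> When interval $m$ opens at step $t$, before using the observation $y_t$:
> 1. Set $\Theta_t=\{\theta\in\Theta:\mathcal L_t(\theta)\ge e^{-\beta}\max_{\theta'\in\Theta}\mathcal L_t(\theta')\}$.
> 2. Choose $(\theta_m,\pi_m)$ to minimize $V_m(\theta,\pi)$ over $\theta\in\Theta_t$ and interval policies $\pi$, breaking ties by a fixed rule.
> 3. Output $\pi_m$.

**Theorem 5.1.** *Algorithm 2 is $\Gamma$-admissible with*
$$\Gamma=O\big(\kappa^4(\kappa+|Y|^2)|S|^2|A||Y|^2\,\beta\log(2e\kappa\bar T)\big).$$
*The same holds if the algorithm and $V_m^\circ$ are restricted to a fixed subset of the interval policies.*

The proof, in Appendix B, has three steps. First, we define a residual that measures how badly a model predicts two consecutive observations. The residual is linear in the true belief, with coefficients that do not depend on time, and the likelihood test makes it small on past steps.

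Second, a potential argument shows that the residual of the chosen model is also small on the interval being played. This argument loses only a logarithm of the interval length.

Third, we convert residuals into loss. We decode the optimistic value from each observation and add up the squared increments of the resulting sequence. At visible states the squares telescope, as in the law of total variance. Each aliased step adds a bounded error. The second moment therefore scales with $1+G_m$ and not with $H$.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

We first bound a tail by cutting the trajectory into blocks of comparable cost, as in the second-moment argument of Cohen et al. (2021).

Suppose each step carries an observable charge in $[0,X]$, and the expected total charge of $\pi^\star$ is at most $X$ from every belief. Close a block as soon as its charge reaches $2X$. Every block then has charge below $3X$. At the start of a block the agent is running $\pi^\star$ from its current belief. By Markov's inequality, the block closes with conditional probability at most $\frac12$. A total charge of $3jX$ requires $j$ closed blocks, and so has probability at most $2^{-j}$.

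Apply this to time with $X=T_\star$. Apply it also to the tolled cost with $X=2B_\star$, which is valid because $N_\star\le W$. In the true model, an interval played by $\pi^\star$ from any belief therefore fails with probability at most
$$2^{1-j}\le\frac1{8\kappa|S|K}.$$

For a fresh interval, use $\pi^\star$ started from $\mathbf 1_{s_{\rm init}}$. Its planned value in the true model is at most $J^\star+\epsilon N_\star+\Lambda/(8K)$.

For a continuing interval, use $\pi^\star$ started from the uniform belief, viewed as a fixed map from observation sequences to actions. Its failure probability from any one state is at most $|S|$ times the average over states. Its planned value is thus at most $\kappa\Lambda|S|2^{1-j}\le\Lambda/(8K)$.

By (3), replacing the true model with $\theta^\circ$ changes either value by at most $\kappa\bar f/\bar M$. This is at most $\Lambda/(8K)$, since $\bar M\ge12\kappa K$. ∎

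### A.2 Proof of Lemma 4.2

At most $K$ intervals are fresh. Each continuing interval follows a failure, so at most $F$ are continuing, and $M\le K+F$. The continuing intervals have total tolled cost at most $\Lambda F/2$. Hence
$$\sum_{m\le M}f_m\ge C+\epsilon G+\Lambda F/2 .$$
By Lemma 4.1,
$$\sum_{m\le M}V_m^\circ\le K(J^\star+\epsilon N_\star)+\frac{(K+F)\Lambda}{4K}\le K(J^\star+\epsilon N_\star)+\frac\Lambda4+\frac{\Lambda F}4 .$$
Subtracting gives the claim. ∎

## B Proofs for Section 5

For the analysis, let the interaction continue indefinitely. Let $\mathcal F_t$ be generated by the feedback of the steps before $t$. Write $\mathbb E_m$ for expectation given $\mathcal F_t$ at the first step $t$ of interval $m$. The agent is deterministic, so its action is $a_t(y_t)$ for an $\mathcal F_t$-measurable map $a_t:Y\to A$.

Let $y'_t=g$ if step $t$ reaches the goal, and $y_t'=y_{t+1}$ otherwise. The pair $\omega_t=(y_t,y'_t)$ takes one of $n_Y=|Y|(|Y|+1)$ values. Let $b_t,q_t,p_t$ be the laws of $s_t,y_t,\omega_t$ given $\mathcal F_t$ under $\theta^\circ$, and let $\lambda_t=q_t(Y_{\rm al})$. When $\mathcal L_t(\theta)>0$, write $b_t^\theta,q_t^\theta,p_t^\theta$ for the same laws computed in model $\theta$.

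Fix a decoder $D^\theta$ for each $\theta\in\Theta$. With the convention that $g$ emits the symbol $g$, define vectors in $\mathbb R^S$ by
$$\Psi^\theta_{y,a,y'}(s)=Z_\theta(y\mid s)\sum_{s'\in S\cup\{g\}}P_\theta(s'\mid s,a)Z_\theta(y'\mid s'),\qquad \tilde b_t^\theta=\sum_{z\in Y}q_t(z)D^\theta_z .$$
The entries of $\tilde b_t^\theta$ may be negative. For $\omega=(y,y')$, abbreviate $\Psi^\theta_{t,\omega}=\Psi^\theta_{y,a_t(y),y'}$. The *residual* of $\theta$ is
$$\ell^\theta_t(\omega)=p_t(\omega)-\langle\Psi^\theta_{t,\omega},\tilde b_t^\theta\rangle .\tag{5}$$
With $0/0=0$, we measure its size by
$$\rho_{t,\omega}(x)=\frac{x^2}{p_t(\omega)+\lambda_t+|x|},\qquad \mathrm{err}_t(\theta)=\sum_\omega\rho_{t,\omega}\big(\ell^\theta_t(\omega)\big).$$
These quantities are $\mathcal F_t$-measurable. Finally, let
$$\xi_m=\min\Big\{1,\sum_{t\in\text{interval }m}\mathrm{err}_t(\theta_m)\Big\},\qquad \mathrm{Hel}^2(\mu,\nu)=\sum_x\big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\big)^2 .$$

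### B.1 The good event

**Lemma B.1.** *With probability at least $1-\delta/2$, the following hold for all $t\le\bar T$ and $M\le\bar M$:*

1. $\theta^\circ\in\Theta_t$.
2. $\sum_{i<t}\mathrm{Hel}^2(p_i,p_i^\theta)\le8\beta$ *for every* $\theta\in\Theta_t$.
3. $\sum_{m\le M}(f_m-\mathbb E_mf_m)\le\bar f\sqrt{\beta M}$.
4. $\sum_{m\le M}\mathbb E_m\xi_m\le2\sum_{m\le M}\xi_m+2\beta$ *and* $\sum_{m\le M}\mathbb E_mG_m\le2\sum_{m\le M}G_m+2\beta\bar G$.

*Proof.* The ratio $\mathcal L_t(\theta)/\mathcal L_t(\theta^\circ)$ has mean at most one, so it exceeds $e^\beta$ with probability at most $e^{-\beta}$. This gives item 1.

For item 2, fix $t$ and $\theta$. Group steps $1,\dots,t-1$ into consecutive pairs $(i,i+1)$, with all $i$ of one parity. At most one step is left over at each end. Let $\mathsf h_i^2$ be the squared Hellinger distance between the laws of the pair's feedback given $\mathcal F_i$, under $\theta^\circ$ and under $\theta$. Set it to zero if $\mathcal L_i(\theta)=0$.

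The square root of a pair's likelihood ratio has conditional mean $1-\mathsf h_i^2/2\le e^{-\mathsf h_i^2/2}$. For a leftover step, this mean is at most one. Therefore
$$\mathbb E\Big[\sqrt{\mathcal L_t(\theta)/\mathcal L_t(\theta^\circ)}\;\exp\Big(\tfrac12\sum_{\rm pairs}\mathsf h_i^2\Big)\Big]\le1 .$$
Except with probability $e^{-\beta}$, it follows that
$$\sum_{\rm pairs}\mathsf h_i^2\le2\beta+\log\frac{\mathcal L_t(\theta^\circ)}{\mathcal L_t(\theta)},$$
which is at most $3\beta$ if $\theta\in\Theta_t$. Since $\omega_i$ is a function of the pair's feedback, $\mathrm{Hel}^2(p_i,p_i^\theta)\le\mathsf h_i^2$. The two parities cover all $i\le t-2$. The term $i=t-1$ is at most $2\le\beta$, and item 2 follows.

Item 3 is the Azuma–Hoeffding inequality. For item 4, any $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply this conditionally to $\xi_m$ and to $G_m/\bar G$, and use Markov's inequality.

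In total we used at most $6\bar T|\Theta|$ events, each failing with probability at most $e^{-\beta}$. A union bound completes the proof. ∎

### B.2 Bounds on the cumulative residuals

**Lemma B.2.** *If $\mathcal L_t(\theta)>0$, then $\rho_{t,\omega}(\ell_t^\theta(\omega))\le100\kappa^2\,\mathrm{Hel}^2(p_t,p_t^\theta)$ for every $\omega$.*

*Proof.* For distributions $\mu,\nu$, write $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$. By Cauchy–Schwarz, any function $k$ satisfies
$$|\langle k,\nu-\mu\rangle|\le2\,\mathrm{Hel}(\mu,\nu)\sqrt{\langle k^2,\mu\rangle}+\|k\|_\infty\mathrm{Hel}^2(\mu,\nu).\tag{6}$$

Put $\ell=\ell_t^\theta(\omega)$, $w=p_t(\omega)+\lambda_t+|\ell|$ and $\mathsf h=\mathrm{Hel}(p_t,p_t^\theta)$. Taking marginals gives $\mathrm{Hel}(q_t,q_t^\theta)\le\mathsf h$.

Let $k(z)=\langle\Psi^\theta_{t,\omega},D_z^\theta\rangle$. Then $|k|\le\kappa$, and $k\ge0$ outside $Y_{\rm al}$. Hence
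$$\langle k^2,q_t\rangle\le\kappa\big(\langle k,q_t\rangle+2\kappa\lambda_t\big)=\kappa\big(p_t(\omega)-\ell+2\kappa\lambda_t\big)\le2\kappa^2w .$$
Definition 1 gives $\sum_zq_t^\theta(z)D_z^\theta=b_t^\theta$, so $\langle k,q_t^\theta\rangle=p_t^\theta(\omega)$. Thus
$$\ell=\big(p_t(\omega)-p_t^\theta(\omega)\big)+\langle k,q_t^\theta-q_t\rangle .$$
Apply (6) to both terms, using the indicator of $\omega$ for the first. This gives $|\ell|\le5\kappa\mathsf h\sqrt w+2\kappa\mathsf h^2$.

So either $|\ell|\le10\kappa\mathsf h\sqrt w$, which is the claim, or $|\ell|\le4\kappa\mathsf h^2$. In the second case the claim follows from $\rho_{t,\omega}(\ell)\le|\ell|$. ∎

**Lemma B.3.** *On the good event, $\sum_{m\le\bar M}\xi_m=O\big(\kappa^2|S|^2|A|n_Y\,\beta\log(2e\kappa\bar T)\big)$.*

*Proof.* Fix a triple $(y,a,y')$ and let $\omega=(y,y')$. Define $x^\theta\in\mathbb R^S$ by
$$x^\theta(s)=\Psi^{\theta^\circ}_{y,a,y'}(s)-\sum_zZ_{\theta^\circ}(z\mid s)\,\langle\Psi^\theta_{y,a,y'},D_z^\theta\rangle .$$
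Then $\|x^\theta\|_\infty\le2\kappa$, and $\ell_t^\theta(\omega)=\langle x^\theta,b_t\rangle$ whenever $a_t(y)=a$. Let
$$\phi_m(x)=\sum_{t\in\text{interval }m}\mathbb I\{a_t(y)=a\}\,\rho_{t,\omega}(\langle x,b_t\rangle).$$

For $w\ge0$, the function $u\mapsto u^2/(w+|u|)$ is even, convex and at most $|u|$. Multiplying $u$ by $\alpha\in[0,1]$ multiplies its value by at least $\alpha^2$. Moreover, Lemmas B.1 and B.2 give
$$\sum_{m'<m}\phi_{m'}(x^{\theta_m})\le800\kappa^2\beta .$$
Lemma D.1 therefore applies with $k=|S|$, $r=2\kappa$, $L=\bar T$ and $\beta_0=800\kappa^2\beta$. It yields
$$\sum_{m\le\bar M}\min\{1,\phi_m(x^{\theta_m})\}=O\big(\kappa^2|S|^2\beta\log(2e\kappa\bar T)\big).$$
Finally, $\xi_m$ is at most the sum of $\min\{1,\phi_m(x^{\theta_m})\}$ over the $|A|n_Y$ triples. ∎

### B.3 Bounds on the second moment

**Lemma B.4.** *For every interval $m$,*
$$\mathbb E_mf_m-V_m(\theta_m,\pi_m)\le14\kappa\bar f\sqrt{(\kappa+n_Y)(1+\mathbb E_mG_m)\,\mathbb E_m\xi_m}.$$

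*Proof.* Rescale the loss so that $\kappa\bar f=1$. Write $\theta=\theta_m$, $\mathbb E=\mathbb E_m$, $\bar\xi=\mathbb E\xi_m$ and $N=\mathbb EG_m$. Renumber the steps of the interval as $h=1,\dots,\tau$, and drop $\theta$ from the residuals. Note that $\{h\le\tau\}\in\mathcal F_h$ and $\mathbb E\sum_{h\le\tau}\lambda_h=N$.

*Decoded values.* Given $y_1,\dots,y_{h-1}$, let $v_h(s)\in[0,\bar f]$ be the expected loss of the whole interval when $\pi_m$ continues in model $\theta$ from state $s$ at step $h$. If $s=g$, or if these observations have already triggered the stopping rule, then $v_h(s)$ is the resulting final loss. Define
$$U_1=\langle v_1,D^\theta_{y_1}\rangle,\qquad U_{h+1}=\begin{cases}\langle v_{h+1},D^\theta_{y'_h}\rangle,&y'_h\ne g,\\ v_{h+1}(g),&y'_h=g,\end{cases}$$
where the inner products are over $S$.

Then $|U_h|\le1$, and $U_1\le V_m(\theta,\pi_m)$ for both types of interval. Also $U_{\tau+1}=f_m$. This is immediate if the goal was reached. Otherwise $v_{\tau+1}$ equals $f_m$ throughout $S$, and each decoder vector sums to one.

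*One-step identities.* Let $\Delta_h=U_{h+1}-U_h$, so $|\Delta_h|\le2$. Given $\mathcal F_h$, both $U_h$ and $\Delta_h$ are functions of $\omega_h$. Suppose $\omega_h$ were drawn in model $\theta$ from state $s$. By Definition 1 and the Bellman equation for $v$, both $U_h$ and $U_{h+1}$ would have mean $v_h(s)$. That is,
$$\sum_\omega\Psi^\theta_{h,\omega}(s)\Delta_h(\omega)=0\qquad\text{for every }s\in S.\tag{7}$$
Combining this with (5) gives
$$\mathbb E[\Delta_h\mid\mathcal F_h]=\sum_\omega\ell_h(\omega)\Delta_h(\omega).\tag{8}$$

Next consider $\sum_\omega\Psi^\theta_{h,\omega}(s)U_h(\omega)\Delta_h(\omega)$. If $s$ is visible, then $U_h(\omega)=v_h(s)$ whenever $\Psi^\theta_{h,\omega}(s)>0$, so the sum vanishes by (7). If $s$ is aliased, its absolute value is at most $2$. Since $\sum_{s\in S_{\rm al}}|\tilde b_h^\theta(s)|\le\kappa\lambda_h$, equation (5) gives
$$\big|\mathbb E[U_h\Delta_h\mid\mathcal F_h]\big|\le\sum_\omega|\ell_h(\omega)\Delta_h(\omega)|+2\kappa\lambda_h.\tag{9}$$

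*Summation.* Let $\sigma$ be the largest $h\le\tau$ with $\mathrm{err}_1+\dots+\mathrm{err}_h\le1$, or zero if there is none. Then $\{h\le\sigma\}\in\mathcal F_h$, and
$$\mathbb E\sum_{h\le\sigma}\mathrm{err}_h\le\bar\xi,\qquad\mathbb P(\sigma<\tau)\le\bar\xi .$$
Define
$$X=\mathbb E\sum_{h\le\sigma}\sum_\omega|\ell_h(\omega)\Delta_h(\omega)|,\qquad Q=\mathbb E\sum_{h\le\sigma}\Delta_h^2 .$$
Telescoping the identity $\Delta_h^2=U_{h+1}^2-U_h^2-2U_h\Delta_h$ and using (9) gives
$$Q\le1+2X+4\kappa N .$$
On the other hand, Cauchy–Schwarz gives
$$X^2\le\bar\xi\cdot\mathbb E\sum_{h\le\sigma}\sum_\omega\Delta_h(\omega)^2\big(p_h(\omega)+\lambda_h+|\ell_h(\omega)|\big)\le\bar\xi\,(Q+4n_YN+2X).$$

Put $\Upsilon=1+4(\kappa+n_Y)N$. The last two displays give $X^2\le\bar\xi(\Upsilon+4X)$, so $X\le\sqrt{\Upsilon\bar\xi}+4\bar\xi$. By (8) and $\bar\xi\le1$,
$$\mathbb E[f_m-U_1]\le X+2\,\mathbb P(\sigma<\tau)\le\sqrt{\Upsilon\bar\xi}+6\bar\xi\le7\sqrt{\Upsilon\bar\xi}.$$
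Since $\Upsilon\le4(\kappa+n_Y)(1+N)$, undoing the rescaling proves the lemma. ∎

### B.4 Proof of Theorem 5.1

On the good event, $\theta^\circ$ belongs to every confidence set, so $V_m(\theta_m,\pi_m)\le V_m^\circ$. Sum Lemma B.4 over $m\le M$. By Cauchy–Schwarz and items 3 and 4 of Lemma B.1,
$$\sum_{m\le M}(f_m-V_m^\circ)\le\bar f\sqrt{\beta M}+14\kappa\bar f\sqrt{(\kappa+n_Y)\Big(M+2\sum_{m\le M}G_m+2\beta\bar G\Big)\Big(2\sum_{m\le M}\xi_m+2\beta\Big)}.$$
Lemma B.3 now gives (1) with the stated $\Gamma$, which we take to be at least $\beta$. No step depended on which interval policies are allowed. ∎

### B.5 Proof of the upper bound in Theorem 2.4

Prepend a visible initial state to the POMDP. Give each action a copy that earns the same reward and leads to the goal. Allow only policies that use such a copy at the last step and at no other step. Each episode is then one fresh interval of length $H+1$. Give it the loss $1-\min\{1,\text{total reward}\}$.

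Take $\bar f=1$, $\bar G=H$, $\bar M=K$ and $\bar T=K(H+1)$. Build $\Theta$ from models of this form as in Section 3. By (3), passing to $\theta^\circ$ changes the optimal value by at most $1/K$, and the probability of any event by at most $\delta/2$.

Theorem 5.1 bounds the regret by $1+\sqrt{\Gamma(K+HK+\Gamma H)}$, where $\Gamma=\widetilde O(d)$. This is $O(\sqrt{\Gamma HK})$ when $K\ge\Gamma$. Otherwise the regret is at most $K\le\sqrt{\Gamma K}$. ∎

## C Lower bounds

The hard instance repeats a combination lock that is only rarely active. Its rare activations matter for the cost, but they are hidden among the sensor's false alarms.

The parameters are $p,q\in(0,\frac12]$ with $q\ge2^{-H_0}$, a cost $\gamma>0$, and a password $w\in A^{H_0}$. Besides $s_{\rm init}$, each level $h\le H_0$ has two aliased states: a *live* state $s_h^+$ and a *dead* state $s_h^-$. The live state emits $(h,+)$. The dead state emits $(h,+)$ with probability $\eta$ and $(h,-)$ otherwise. The decoder
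$$D_{(h,+)}=\mathbf 1_{s_h^+},\qquad D_{(h,-)}=\frac{\mathbf 1_{s_h^-}-\eta\mathbf 1_{s_h^+}}{1-\eta}$$
shows that the model is $3$-revealing.

The instance $\mathcal M_w$ proceeds in *rounds*:

1. At $s_{\rm init}$ each step costs $\min\{1,\gamma\}$, and the agent leaves with probability $\min\{1,1/\gamma\}$. All other states have zero cost, so a round costs $\gamma$ in expectation.
2. On leaving, the agent enters $s_1^+$ with probability $p$ and $s_1^-$ otherwise.
3. The level increases at each step. The agent stays live after level $h$ only if it is live and plays $w_h$.
4. If the agent is still live after level $H_0$, it reaches $g$. Otherwise it reaches $g$ with probability $q$, and returns to $s_{\rm init}$ with probability $1-q$.

The reference instance $\mathcal M_0$ is the same, with an arbitrary password, except that step 2 always enters $s_1^-$.

Condition on the learner's random seed and its history through step 1 of a round. Its *guess* $\hat w$ is the sequence of actions it would play on observing $(1,+),\dots,(H_0,+)$. In $\mathcal M_w$, the round succeeds with probability $r=q+p(1-q)$ if $\hat w=w$, and with probability $q$ otherwise.

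**Lemma C.1.** *Run any learner up to an almost surely finite stopping time. Suppose it enters the lock at most $u$ times in expectation under $\mathcal M_0$. Then the total variation distance between its histories under $\mathcal M_0$ and $\mathcal M_w$, averaged over $w$, is at most $\sqrt{3p^2u/(2\eta)}$.*

*Proof.* Step 1 has the same law in all instances. Fix the history through step 1 of a round, and let $\mu$ be the law of the rest of the round's feedback under $\mathcal M_0$. Let $I$ be the first index at which $\hat w$ and $w$ differ, or $H_0$ if they agree. Let $E$ be the event that the first $I$ signs are $+$ and, when $\hat w=w$, that the round also succeeds.

Under $\mathcal M_w$ the corresponding law is $\mu_w=(1-p)\mu+p\,\mu(\cdot\mid E)$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-\frac12$,
$$\mathrm{KL}(\mu\,\|\,\mu_w)\le\frac{p^2}{\mu(E)}=p^2\,\eta^{-I}q^{-\mathbb I\{\hat w=w\}}.$$
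For uniform $w$ we have $\mathbb P(I=h)\le|A|^{1-h}$. As $|A|\eta\ge2$ and $q\ge2^{-H_0}$, the average divergence is at most
$$p^2\Big(\sum_{h\ge1}|A|^{1-h}\eta^{-h}+\frac{(|A|\eta)^{-H_0}}q\Big)\le\frac{3p^2}\eta .$$
The law of the history under $\mathcal M_0$ does not depend on $w$. By the chain rule, the average divergence between histories is thus at most $3p^2u/\eta$. Pinsker's and Jensen's inequalities finish the proof. ∎

### C.1 Proof of Theorem 2.2

Set
$$p=\frac1n\min\Big\{1,\sqrt{\eta n/K}\Big\},\qquad q=\frac{Kp^2}\eta,\qquad\gamma=\frac{B_\star}n .$$
Then $\max\{p,q\}=1/n$, $q\ge n^{-2}\ge2^{-H_0}$ and $r\in[1/n,2/n]$.

Playing $w_h$ at level $h$ is optimal, and $J^\star=\gamma/r\in[B_\star/2,B_\star]$. From any state this policy has, in expectation, cost at most $B_\star$ and at most $H_0(1+n)\le N_\star$ aliased steps. It spends at most $\max\{n,B_\star\}$ expected steps at $s_{\rm init}$. The three required bounds therefore hold.

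Let $\tau$ count the rounds played, and let $\tau_{\rm bad}$ count those with a wrong guess. Both have finite mean because $q>0$. Counting successes gives $K=r\,\mathbb E\tau-p(1-q)\,\mathbb E\tau_{\rm bad}$, and the expected cost is $\gamma\,\mathbb E\tau$. Hence
$$\mathbb E[R_K]=J^\star p(1-q)\,\mathbb E\tau_{\rm bad}\ge\frac{B_\star p}4\,\mathbb E\tau_{\rm bad}.$$

Let $u=\eta/(24p^2)=K/(24q)$, and consider a round $i\le\lfloor u\rfloor+1$. Under $\mathcal M_0$ the earlier rounds contain at most $qu=K/24$ successes in expectation. So round $i$ is played with probability at least $23/24$. Its guess equals a uniform $w$ with probability at most $1/4$.

By Lemma C.1, the histories that determine this guess have average distance at most $1/4$. Thus, on average over $w$, round $i$ is played with a wrong guess in $\mathcal M_w$ with probability at least $11/24>1/3$.

Some $w$ therefore has $\mathbb E\tau_{\rm bad}\ge u/3$. For this $w$,
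$$\mathbb E[R_K]\ge\frac{B_\star\eta}{288\,p}=\frac{B_\star}{288}\max\{\eta n,\sqrt{\eta nK}\}.\qquad∎$$

### C.2 Proof of Theorem 2.3

Set $q=1/n$, $p=\eta/(96R_0)\le1/n$ and $\gamma=q+p/4\le1$. In every instance, change one action at $s_{\rm init}$ so that it *quits*: it costs $1$ and leads directly to $g$.

In $\mathcal M_0$ quitting is optimal, and it reaches the goal from any state within $H_0+1$ steps. Each round adds $\gamma-q=p/4$ to the expected regret. The learner therefore plays at most $u=4R_0/p$ rounds in expectation, and its expected number of successful rounds is at most
$$qu=\frac{384R_0^2}{\eta n}\le\frac K8 .$$
So with probability at least $3/4$ it quits at least $K/2$ times. Lemma C.1 bounds the average distance between full histories by $\sqrt{6pR_0/\eta}=1/4$. Hence in some $\mathcal M_w$ the learner quits at least $K/4$ times in expectation.

In $\mathcal M_w$ we have $q+p/2\le r\le2/n$. Playing the password is optimal, with $J^\star=\gamma/r\le1-pn/8$, and it satisfies the required bounds as before. Each round costs at least $J^\star$ times its success probability, while each quit costs $1$. Therefore
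$$\mathbb E[R_K]\ge(1-J^\star)\frac K4\ge\frac{pnK}{32}=\frac{\eta nK}{3072R_0}.\qquad∎$$

### C.3 Proof of the lower bound in Theorem 2.4

Take $\eta=\frac12$, $N_\star=H$ and $\gamma=1$, so that a round lasts $H_0+1$ steps. Drop the costs. Replace $g$ by a visible state that pays reward $1$ and leads to a visible absorbing state with no reward.

An episode has time to collect the reward from $n'=\lfloor(H-1)/(H_0+1)\rfloor\in[n,2n]$ rounds. It enters the lock at most $n'+1\le3n$ times. Set
$$q=\frac1{8n},\qquad p=\frac19\sqrt{\frac{\eta}{nK}} .$$
Since $K\ge H$, we have $p\le q$. Thus $r\le1/(4n)$ and $(1-r)^{n'}\ge\frac12$.

By Lemma C.1 with $u=3nK$, the average distance between full histories is below $1/4$. Under $\mathcal M_0$, each of the first $n'$ rounds of each episode is played with probability at least $1-qn'\ge3/4$. Its guess equals a uniform $w$ with probability at most $1/4$. On average over $w$, it is therefore played with a wrong guess in $\mathcal M_w$ with probability at least $1/4$.

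With $i$ rounds remaining, the optimal value is $1-(1-r)^i$. A wrong guess at that point loses $p(1-q)(1-r)^{i-1}\ge p/4$, and the expected regret is the expected sum of these losses. For some $w$ it is at least $Knp/16=\Omega(\sqrt{HK/\log H})$. ∎

## D General useful results

**Lemma D.1.** *Let $r,L,\beta_0\ge1$. Let $\phi_1,\dots,\phi_M:\mathbb R^k\to[0,\infty)$ be even convex functions such that $\phi_m(\alpha x)\ge\alpha^2\phi_m(x)$ for $\alpha\in[0,1]$, and $\sum_m\phi_m(x)\le L\|x\|_\infty$. Suppose $x_m\in[-r,r]^k$ satisfies $\sum_{i<m}\phi_i(x_m)\le\beta_0$ for every $m$. Then*
$$\sum_{m=1}^M\min\{1,\phi_m(x_m)\}\le64k^2\beta_0\log(eLr).$$

*Proof.* Let $\zeta=k/\beta_0$ and $\alpha=1/(2k)$, and define
$$\Phi_m=\zeta\sum_{i\le m}\phi_i,\qquad I_m=\int_{[-r,r]^k}e^{-\Phi_m(x)}\,dx .$$
Let $X$ have density $e^{-\Phi_{m-1}}/I_{m-1}$ on the cube.

The map $x\mapsto(1-\alpha)x+\alpha x_m$ sends the cube into itself and has Jacobian $(1-\alpha)^k\ge\frac12$. By convexity, it increases $\Phi_{m-1}$ by at most $\alpha\zeta\beta_0=\frac12$. With $\psi=1-e^{-\zeta\phi_m}\ge0$, a change of variables gives
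$$1-\frac{I_m}{I_{m-1}}=\mathbb E\,\psi(X)\ge\frac14\,\mathbb E\,\psi\big((1-\alpha)X+\alpha x_m\big).$$

By convexity again, at least one of the points $\alpha x_m\pm(1-\alpha)X$ has $\phi_m$-value at least $\phi_m(\alpha x_m)\ge\alpha^2\phi_m(x_m)$. The law of $X$ is symmetric, so the point with the plus sign has this property with probability at least $\frac12$. Hence
$$\log\frac{I_{m-1}}{I_m}\ge1-\frac{I_m}{I_{m-1}}\ge\frac18\Big(1-e^{-\phi_m(x_m)/(4k\beta_0)}\Big)\ge\frac{\min\{1,\phi_m(x_m)\}}{64k\beta_0}.$$

Finally, $I_0=(2r)^k$, and $\Phi_M\le k$ on $[-1/L,1/L]^k$. Thus $\log(I_0/I_M)\le k\log(eLr)$. Summing over $m$ proves the lemma. ∎
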